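\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Johnson--Lindenstrauss Lemma with Outliers\\ for Symmetric $\alpha$-Stable Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $0<p<\alpha<2$. We show that a matrix with independent symmetric $\alpha$-stable entries and polylogarithmically many rows embeds any $n$-point subset of $\ell_\alpha$ almost isometrically into $\ell_p$, once a small fraction of the points is discarded. Suppose that each point may be discarded with probability $\eta\in[n^{-2},1/10]$, and that the $p$-th powers of all remaining distances must be preserved within a factor $1\pm\delta$, where $\delta\le1/2$. For $p\ne\alpha/2$ and large $n$, the necessary and sufficient number of rows has order
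\[
\delta^{-2}\log n+\delta^{-\alpha/(\alpha-p)}\,(\eta^{-1}\log n)^{p/(\alpha-p)} .
\]
For fixed $\eta$ this is the Johnson--Lindenstrauss rate when $p<\alpha/2$. For $\alpha\le1$, $p\neq\alpha/2$ and fixed $\delta,\eta$, we prove that no other map, even a nonlinear and data-dependent one, has a better dependence on $n$. Finally, if $\alpha<1$ and no point may be discarded, the optimal dimension for arbitrary maps of fixed distortion $D>1$ has order $n^{p(1-\alpha)/(\alpha(1-p))}$.
\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss (JL) lemma \cite{JL} says that a Gaussian matrix with $O(\delta^{-2}\log n)$ rows preserves the Euclidean distances among $n$ points within a factor $1\pm\delta$. Outside the range of very small $\delta$, no map does better \cite{LarsenNelson}. For $\ell_\alpha$ with $0<\alpha<2$, the natural substitute is an $M\times N$ matrix $\Omega$ with independent symmetric $\alpha$-stable ($S\alpha S$) entries. These have finite moments only of order $p<\alpha$. After normalization, one therefore asks for
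\begin{equation}\label{eq:rqip}
(1-\delta)\norm{v}_\alpha^p\le\frac1M\sum_{i=1}^M|\omega_i^Tv|^p\le(1+\delta)\norm{v}_\alpha^p ,
\end{equation}
where $\omega_i^T$ is the $i$-th row. When $v$ ranges over the $k$-sparse vectors, this is the Restricted Quasiconvexity Isometry Property (RQIP) of Krishnan \cite{Krishnan}, the starting point of this work. The number of rows given there for $\alpha<1$ grows like a power of the cardinality of a net. The reason is that, for fixed $v$ and $\delta$, the probability that \eqref{eq:rqip} fails decays no faster than $M^{1-\alpha/p}$.

Earlier work avoids this difficulty by changing either the map or the way distances are read off. Indyk \cite{Indyk} and Li, Hastie and Church \cite{LHC} use medians and other estimators that are not quasi-norms. Casey \cite{Casey} preserves a concave function of the $\ell_1$ distance. Bartal and Gottlieb \cite{BG} damp the coordinates and preserve distances in a bounded range. Modified stable constructions embed $\ell_\alpha^k$ \cite{JS} and sparse vectors \cite{FG}. For general $n$-point subsets of $\ell_\alpha$ with $1\le\alpha<2$, every linear map of constant distortion needs polynomial dimension \cite{CS,LMN}. The same is true of nonlinear maps from $\ell_1$ to $\ell_1$ \cite{BC,LeeNaor}. For $\alpha>1$, nonlinear embeddings into $\ell_\alpha$ of dimension $n^{o(1)}$ were obtained recently \cite{OpenAI}.

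We keep both the stable matrix and the inequality \eqref{eq:rqip}, and ask where the failures lie. Let $X$ have $n$ points, and join $x,y\in X$ if \eqref{eq:rqip} fails for $x-y$. If $M$ is polylogarithmic, this graph has at least $n^2/(\log n)^{O(1)}$ edges in expectation. A graph of that density with independent edges would have only polylogarithmic independent sets. We show that this graph has an independent set containing almost all of $X$. Thus $\Omega$ is an embedding with \emph{outliers} \cite{SWW}. This is much stronger than an embedding with \emph{slack} \cite{Slack}, which may discard a fraction of the pairs and which follows here from the law of large numbers.

To be specific, we allow each point to be discarded with probability at most $\eta$, and require \eqref{eq:rqip} for all differences of the remaining points. Let $0<p<\alpha<2$ with $p\ne\alpha/2$. For large $n$, $\delta\le1/2$ and $n^{-2}\le\eta\le1/10$, Theorem~\ref{thm:main} shows that the number of rows needed for the worst $X$ has order
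\begin{equation}\label{eq:rate}
M_*(n,\delta,\eta)=\frac{\log n}{\delta^2}+\frac1{\delta^{\alpha/(\alpha-p)}}\Big(\frac{\log n}{\eta}\Big)^{p/(\alpha-p)} .
\end{equation}
The constants depend only on $\alpha$ and $p$. In particular, neither the ambient dimension nor the aspect ratio of $X$ enters. The proof has two ingredients: (i) a family of probability measures on $X$, one for each point and scale, whose normalized radii have sum $O(\log n)$ over all scales, and (ii) a bound on the largest coordinates of $\Omega(x-y)$ that follows from separate conditions on $x$ and on $y$. The second ingredient replaces the union bound over pairs.

For $\alpha\le1$, $p\ne\alpha/2$ and fixed $\delta,\eta$, the stable matrix is optimal among all maps. Theorem~\ref{thm:opt} shows that any embedding of constant distortion that keeps each point with probability $9/10$ needs, in the worst case, dimension of order at least
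\[
(\log n)^{\max\{1,\;p/(\alpha-p)\}} .
\]
So the transition at $p=\alpha/2$ comes from the geometry of $\ell_\alpha$. For example, a Cauchy matrix embeds most of any $n$-point subset of $\ell_1$ into $\ell_{1/3}$ with $O(\log n)$ rows, and into $\ell_{2/3}$ with $O(\log^2n)$ rows. Neither order can be improved by a nonlinear map with the same guarantee.

Finally, in the range $\alpha<1$ considered in \cite{Krishnan}, we determine the cost of keeping every point. By Theorem~\ref{thm:all}, the least dimension for arbitrary maps of fixed distortion $D>1$ has order
\[
n^{\beta},\qquad \beta=\frac{p(1-\alpha)}{\alpha(1-p)},
\]
with no logarithmic factor. In this range, allowing a small fraction of outliers lowers the optimal dimension from polynomial to polylogarithmic.

\section{Preliminaries}

Throughout, $0<p<\alpha<2$, and
\[
\theta=p/\alpha,\qquad h=\log n,\qquad \rho(x,y)=\norm{x-y}_\alpha^\alpha .
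\]
Positive constants $c,C$ depend only on $\alpha,p$ unless stated otherwise, and may change from line to line. A dyadic number is an integer power of $2$. The entries $\omega_{ij}$ of $\Omega$ are independent $S\alpha S$ variables, scaled so that $\E|\omega_{ij}|^p=1$. Then $\omega_i^Tv$ has the law of $\norm v_\alpha\omega_{11}$. By the standard tail asymptotics \cite[Property 1.2.15]{ST}, there is $A=A(\alpha,p)\ge1$ such that
\begin{equation}\label{eq:tail}
\Prob\big(|\omega_i^T(x-y)|^\alpha>\lambda\big)\le\frac{A\rho(x,y)}{\lambda}\quad(\lambda>0),\qquad
\Prob\big(|\omega_{11}|^\alpha>\lambda\big)\ge\frac1{A\lambda}\quad(\lambda\ge1).
\end{equation}

\begin{definition}[RQIP with Outliers]
Let $X\subset\R^N$ be finite. A random subset $G\subseteq X$ is \emph{$\eta$-large} if $\Prob(x\notin G)\le\eta$ for every $x\in X$. The random matrix $\Omega$ has the \emph{$(\delta,\eta)$-RQIP on $X$} if there is an $\eta$-large set $G$, which may depend on $\Omega$, such that almost surely \eqref{eq:rqip} holds for $v=x-y$ for all $x,y\in G$.
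\end{definition}

A set $G$ \emph{embeds into $\ell_p^M$ with distortion $D$} if some map $F:G\to\R^M$ satisfies
\[
\norm{x-y}_\alpha\le\norm{F(x)-F(y)}_p\le D\norm{x-y}_\alpha\qquad(x,y\in G).
\]
For $p<1$ and $u,v\in\R^M$ we have
\begin{equation}\label{eq:quasi}
\norm{u+v}_p^p\le\norm u_p^p+\norm v_p^p,\qquad \norm u_1\le\norm u_p\le M^{1/p-1}\norm u_1 .
\end{equation}
Comparing volumes of balls in the metric $\norm{u-v}_p^p$ shows that, for $p<1$,
\begin{equation}\label{eq:vol}
m\le(2D^p+1)^{M/p}\quad\text{if $m$ equidistant points embed into $\ell_p^M$ with distortion $D$.}
\end{equation}

The first two lemmas give the upper bound in the main theorem. The measures in the first one are averages of tempered Gaussian posteriors. They are related to stochastic localization \cite{Eldan,EM}, and the use of Jensen's inequality for tempered posteriors is as in \cite{Zhang}. Telescoping a logarithmic volume over scales is a familiar device for random partitions \cite{FRT,MN}.

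\begin{lemma}[Overlapping Measures at All Scales]\label{lem:kernel}
Let $X\subset\R^N$ have at most $n$ points. There are probability measures $\mu_{x,t}$ on $X$, for $x\in X$ and dyadic $t$, such that for all $x,y,z\in X$:
\begin{enumerate}
\item[(a)] $\sum_{w\in X}\min\{\mu_{x,t}(w),\mu_{y,t}(w)\}\ge\frac12e^{-2t\rho(x,y)}$;
\item[(b)] $\mu_{x,t}(z)\le e^{-t\rho(x,z)}$;
\item[(c)] $\sum_{t\ \mathrm{dyadic}}\sum_{w\in X}\mu_{x,t}(w)\,t\rho(x,w)\le2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $|u|^\alpha$ is a constant multiple of $\int_\R|1-e^{ius}|^2|s|^{-1-\alpha}ds$. Hence, as observed by Schoenberg \cite{Schoenberg}, there are vectors $v_x\in\R^n$ with $\norm{v_x-v_z}_2^2=\rho(x,z)$. Let $B_t$ be a standard Brownian motion in $\R^n$. For fixed $x$, put
\[
W_t(z)=\exp\big(\sqrt2\langle v_z-v_x,B_t\rangle-2t\rho(x,z)\big),\qquad Z_t=\sum_{z\in X}W_t(z),
\]
and let $\pi_t=W_t/Z_t$ and $\mu_{x,t}=\E\pi_t$. We have $Z_t\ge W_t(x)=1$ and $\E W_t(z)=e^{-t\rho(x,z)}$. This proves (b), and also gives $0\le\E\log Z_t\le h$.

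As a function of $z$, $\pi_t(z)$ is proportional to $\exp(\langle v_z,Y\rangle-2t\norm{v_z}_2^2)$, where $Y=4tv_x+\sqrt2B_t$. Thus $\mu_{x,t}$ is the image of the Gaussian law $N(4tv_x,2tI)$ under a Markov kernel that does not depend on $x$. Let $f_x$ be the density of this law. The image of $\min\{f_x,f_y\}$ lies below both $\mu_{x,t}$ and $\mu_{y,t}$. By Cauchy--Schwarz, its mass is
\[
\int\min\{f_x,f_y\}\ge\frac12\Big(\int\sqrt{f_xf_y}\Big)^2=\frac12e^{-2t\rho(x,y)} .
\]
This proves (a).

Each process $e^{t\rho(x,z)}W_t(z)$ is a martingale. Conditioning on the path up to time $t/2$ gives
\[
\E\Big[\frac{Z_t}{Z_{t/2}}\sum_z\pi_t(z)e^{t\rho(x,z)/2}\Big]=1 .
\]
Apply Jensen's inequality to the expectation and then to the sum. We obtain
\[
\frac t2\sum_z\mu_{x,t}(z)\rho(x,z)\le\E\log Z_{t/2}-\E\log Z_t .
\]
The right side telescopes over dyadic $t$, which proves (c).
\end{proof}

\begin{lemma}[Largest Coordinates of Stable Projections]\label{lem:order}
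Let $n\ge3$, $|X|\le n$ and $0<\eta<1$. There is an $\eta$-large set $G=G(\Omega)$ such that, for all $x,y\in G$ and all integers $1\le j\le h$, at most $2j-2$ rows satisfy
\[
|\omega_i^T(x-y)|^\alpha>C\eta^{-1/j}\,\frac{Mh}{j^2}\,\rho(x,y).
\]
\end{lemma}

\begin{proof}
\step{Step 1: A condition on single points.}
Let $K=30e^3A$ and $\lambda_{j,t}=K\eta^{-1/j}Mh/(jt)$. Call $z\in X$ \emph{$(j,t)$-heavy for $x$} if $t\rho(x,z)\le6h$ and at least $j$ rows satisfy $|\omega_i^T(x-z)|^\alpha>\lambda_{j,t}$. If $t\rho(x,z)\le 6h$, then by \eqref{eq:tail} this has probability at most
\[
\Big(\frac{eMA\rho(x,z)}{j\lambda_{j,t}}\Big)^j
=\eta\Big(\frac{6eA}K\Big)^j\Big(\frac{t\rho(x,z)}{6h}\Big)^j
\le\eta\,(5e^2)^{-j}\,\frac{t\rho(x,z)}{6h}.
\]
Put $x$ in $G$ if, for every $1\le j\le h$ and every dyadic $t$, its $(j,t)$-heavy points have $\mu_{x,t}$-measure at most $e^{-2j}/10$. The measures do not depend on $\Omega$. Markov's inequality and Lemma~\ref{lem:kernel}(c) therefore give
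\[
\Prob(x\notin G)\le\sum_{j\ge1}10e^{2j}\cdot\eta(5e^2)^{-j}\cdot\frac{2h}{6h}=\frac56\eta .
\]

\step{Step 2: A common comparison point.}
Let $x,y\in G$ be distinct, and choose a dyadic $t$ with $j/2<t\rho(x,y)\le j$. By Lemma~\ref{lem:kernel}(a), the measure $\min\{\mu_{x,t},\mu_{y,t}\}$ has mass at least $e^{-2j}/2$. By Lemma~\ref{lem:kernel}(b),
\[
\mu_{x,t}\{z:t\rho(x,z)>6h\}\le ne^{-6h}\le e^{-2j}/27,
\]
and likewise for $y$. Since $2(1/10+1/27)<1/2$, some $z$ satisfies $t\rho(x,z)\le6h$ and $t\rho(y,z)\le6h$, and is $(j,t)$-heavy for neither $x$ nor $y$. Outside at most $2j-2$ rows we then have
\[
|\omega_i^T(x-y)|^\alpha\le2^\alpha\lambda_{j,t}\le8K\eta^{-1/j}\frac{Mh}{j^2}\rho(x,y).\qedhere
\]
\end{proof}

\begin{remark}
One factor $1/j$ comes from counting sets of $j$ rows. The other comes from comparing $x$ and $y$ at a scale $j$ times finer than $\rho(x,y)$, where their measures may overlap only in an exponentially small mass. The resulting series $\sum_jj^{-2\theta}$ places the transition at $\theta=1/2$.
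\end{remark}

The third lemma is used only in Section~\ref{sec:all}. Let $\alpha<1$, so that $\rho$ is a metric, and let $|X|=n$. For $R>0$ define
\[
m_R(x)=\sum_{z\in X}e^{-\rho(x,z)/R},\qquad \ell_R(x)=1+\log\frac n{m_R(x)}\in[1,1+h].
\]
The triangle inequality, monotonicity and the Cauchy--Schwarz bound $m_{2R}^2\le nm_R$ give
\begin{equation}\label{eq:level}
|\ell_R(x)-\ell_R(y)|\le\rho(x,y)/R,\qquad \ell_{2R}(x)\le\ell_R(x)\le2\ell_{2R}(x).
\end{equation}
The proof combines ball growing \cite{AP,LS} with a local form of the usual contraction of very short edges \cite{Bartal}.

\begin{lemma}[Slowly Varying Choice of Centers]\label{lem:select}
In this setting, for each $R>0$ there are maps $z_R:X\times[0,1)\to X$ and $q_R:X\times[0,1)\to\{1,2,\dots\}$ with the following properties. Here $\ell=\ell_R(x)$ and $C$ is absolute.
\begin{enumerate}
\item[(a)] $\rho(x,z_R(x,u))\le C\ell^2R$ and $\ell/3\le q_R(x,u)\le2\ell$ for all $u$.
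\item[(b)] The map $u\mapsto(z_R,q_R)(x,u)$ is a step function with at most $C\ell$ steps.
\item[(c)] If $\rho(x,y)\le R$, then $(z_R,q_R)(x,u)=(z_R,q_R)(y,u)$ outside a union of at most $C\ell$ intervals, each of length at most $C\ell\rho(x,y)/R$.
\item[(d)] If $\rho(x,y)\le R/(50m_R(x))$, this equality holds for every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: A partition into cells.}
For each integer $q\ge1$, let $X_q=\{x:q\le\ell_R(x)<q+1\}$. For $x\in X_q$ we have $m_R(x)>ne^{-q}$. Points farther than $(q+1)R$ from $x$ contribute at most $ne^{-q-1}$ to this sum, so the closed ball $B(x,(q+1)R)$ has at least $ne^{-q-1}$ points. Let $Y_q$ be a maximal subset of $X_q$ with mutual distances greater than $4qR$. The balls around its points are disjoint, so $|Y_q|\le e^{q+1}$.

Put $r=10qR$, and divide $Y_q$ into colored clusters as follows. Let $S$ be the set of points not yet clustered. Pick $y\in S$, and take the least integer $j\ge0$ with
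\[
|S\cap B(y,(j+1)r)|\le2|S\cap B(y,jr)|.
\]
Then $j\le\log_2|Y_q|$. Make $S\cap B(y,jr)$ a cluster, delete $B(y,(j+1)r)$ from $S$, and continue until $S$ is empty. These clusters receive one color. They are more than $r$ apart and contain at least half of the original $S$. Repeating with new colors exhausts $Y_q$ after at most $Cq$ colors.

Attach each point of $X_q$ to the cluster of a nearest point of $Y_q$, which is within distance $4qR$. We call the resulting sets cells of level $q$. They have diameter at most $Cq^2R$, and cells of the same level and color are more than $2R$ apart. If $\rho(x,U)<R$ for a cell $U$ of level $q$, then $\ell-2<q<\ell+1$ by \eqref{eq:level}. There are therefore at most $C\ell$ such cells.

\step{Step 2: Contracting short pairs.}
Call a pair $\{x,y\}$ short if $\rho(x,y)\le R/(50\min\{m_R(x),m_R(y)\})$. Give short pairs length zero and all other pairs length $\rho$. Let $\sigma\le\rho$ be the resulting shortest-path pseudometric. We claim that $\rho(x,y)\ge R$ implies $\sigma(x,y)\ge R/2$.

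Stop a simple path from $x$ to $y$ when it first leaves $B=\{z:\rho(x,z)<R\}$. It has then made at most $|B|$ steps, of total $\rho$-length at least $R$. Both ends of a short step are within $3R$ of every point of $B$, so $m_R\ge e^{-3}|B|$ at both ends. The short steps thus have total $\rho$-length at most $e^3R/50<R/2$. This proves the claim.

\step{Step 3: Selecting a cell.}
For each cell $U$, put $\psi_U(x)=(1-2\sigma(x,U)/R)_+$ and $\varphi_U=\psi_U/\sum_{U'}\psi_{U'}$. The denominator is at least $1$. By Step 2, $\varphi_U(x)>0$ implies $\rho(x,U)<R$. If $\rho(x,y)\le R$, then $\ell_R(y)\le2\ell$, and so
\begin{equation}\label{eq:pou}
\sum_U|\varphi_U(x)-\varphi_U(y)|\le2\sum_U|\psi_U(x)-\psi_U(y)|\le C\ell\,\sigma(x,y)/R .
\end{equation}
Order the cells, and fix a center in each. For each $x$, divide $[0,1)$ into consecutive half-open intervals of lengths $\varphi_U(x)$. If $u$ lies in the interval of $U$, let $z_R(x,u)$ and $q_R(x,u)$ be the center and the level of $U$. Properties (a) and (b) follow from Step 1.

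Suppose that $x$ and $y$ select different cells at $u$, and let $U$ be the earlier one. Then $u$ lies between $\sum_{U'\le U}\varphi_{U'}(x)$ and $\sum_{U'\le U}\varphi_{U'}(y)$. Moreover, $U$ is one of at most $C\ell$ cells with $\varphi_U(x)+\varphi_U(y)>0$. So \eqref{eq:pou} gives (c). It also gives (d), where $\sigma(x,y)=0$.
\end{proof}

\section{Proof of the Main Theorem}

\begin{theorem}[Sample Complexity of RQIP with Outliers]\label{thm:main}
Let $0<p<\alpha<2$ and $p\ne\alpha/2$. There are $c,C,n_0>0$, depending only on $\alpha,p$, for which the following holds. Let $n\ge n_0$, $0<\delta\le1/2$ and $n^{-2}\le\eta\le1/10$, and let $M_*$ be given by \eqref{eq:rate}.
\begin{enumerate}
\item[(i)] If $M\ge CM_*$, then for every $N$ the matrix $\Omega$ has the $(\delta,\eta)$-RQIP on every $X\subset\R^N$ with $|X|\le n$.
\item[(ii)] If $M<cM_*$, there are $N$ and $X\subset\R^N$ with $|X|\le n$ on which $\Omega$ does not have the $(\delta,\eta)$-RQIP.
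\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (i), and there we may assume $M\ge h$. Steps 3 and 4 prove (ii).

\step{Step 1: The truncated sum, for all pairs.}
For distinct $x,y\in X$, put $\xi_i=|\omega_i^T(x-y)|^p/\rho(x,y)^\theta$. These variables are independent, have mean $1$, and satisfy $\Prob(\xi_i>u)\le Au^{-1/\theta}$. Let $T=(e^8AM/h)^\theta$. With $j=\lfloor h\rfloor+1$, the probability that more than $h$ of them exceed $T$ is at most
\[
(eMAT^{-1/\theta}/j)^j\le e^{-7j}\le n^{-7}.
\]
Integration of the tail gives $\E(\xi_i-T)_+\le C(h/M)^{1-\theta}$ and
\[
V:=\E\min\{\xi_i,T\}^2\le
\begin{cases}
C,&\theta<1/2,\\
C\log(eM/h),&\theta=1/2,\\
C(M/h)^{2\theta-1},&\theta>1/2.
\end{cases}
\]
Also $Th/M\le C(h/M)^{1-\theta}$. By Bernstein's inequality, with probability at least $1-2n^{-7}$,
\[
\Big|\frac1M\sum_i\min\{\xi_i,T\}-1\Big|\le C\sqrt{Vh/M}+C(h/M)^{1-\theta}.
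\]
Let $\mathcal E$ be the event that, for every pair, this estimate holds and at most $h$ of the $\xi_i$ exceed $T$. Then $\Prob(\mathcal E^c)\le\frac32n^{-5}\le\eta/2$.

\step{Step 2: The largest terms, for retained pairs.}
On $\mathcal E$, let $G$ be the set given by Lemma~\ref{lem:order} with parameter $\eta/2$. Outside $\mathcal E$, let $G$ be empty. This set is $\eta$-large.

Let $x,y\in G$ be distinct. For $r\le h$, apply the lemma with $j=\lceil r/2\rceil$ to the $r$-th largest $\xi_i$. With $H=\sum_{j\le h}j^{-2\theta}$, we get
\[
\sum_i(\xi_i-T)_+\le C(Mh)^\theta\sum_{j\le h}\eta^{-\theta/j}j^{-2\theta}\le C(Mh)^\theta(\eta^{-\theta}+H).
\]
For the last inequality, the terms with $2\le j\le\log(1/\eta)$ have sum at most $\eta^{-\theta/2}\log(1/\eta)\le C\eta^{-\theta}$, and $\eta^{-\theta/j}\le e$ for larger $j$. Together with Step 1, this gives
\begin{equation}\label{eq:dev}
\Big|\frac1M\sum_i\xi_i-1\Big|\le C\Big(\sqrt{Vh/M}+(h/M)^{1-\theta}+M^{\theta-1}h^\theta(\eta^{-\theta}+H)\Big).
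\end{equation}
If $\theta<1/2$, then $H\le Ch^{1-2\theta}$ and $(h/M)^{1-\theta}\le\sqrt{h/M}$. If $\theta>1/2$, then $H\le C$, and the first two terms are at most $C(h/M)^{1-\theta}\le CM^{\theta-1}h^\theta$. In both cases the right side of \eqref{eq:dev} is at most
\[
C\sqrt{h/M}+CM^{\theta-1}(h/\eta)^\theta .
\]
This is at most $\delta$ when $M/M_*$ is a large enough constant, which proves (i).

\step{Step 3: Necessity of the second term.}
Let $m=\lfloor\log_2n\rfloor$, and suppose that $\Omega$ has the $(\delta,\eta)$-RQIP on $\{0,1\}^m$. Let $\pi$ be the probability that \eqref{eq:rqip} fails for $e_1$. If it fails for some $e_j$, then $G$ misses an endpoint of every edge in direction $j$, and hence half of the cube. The columns are independent, so $1-(1-\pi)^m\le2\eta$. Thus $\pi\le4\eta/m$.

Let $\xi_i=|\omega_{i1}|^p$, and let $(\xi_i')$ be an independent copy. L\'evy's inequality for independent symmetric summands \cite[Proposition 2.3]{LT} gives
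\[
\Prob\Big(\max_i|\xi_i-\xi_i'|>2\delta M\Big)\le2\,\Prob\Big(\Big|\sum_i(\xi_i-\xi_i')\Big|>2\delta M\Big)\le4\pi .
\]
On the other hand, \eqref{eq:tail} and $\Prob(\xi_i'\le2)\ge1/2$ give
\[
\Prob(|\xi_i-\xi_i'|>2\delta M)\ge c(1+\delta M)^{-1/\theta}.
\]
Since $4\pi\le1/2$ for large $n$, independence yields $M(1+\delta M)^{-1/\theta}\le C\eta/h$. For $n\ge n_0$ this rules out $\delta M\le1$. Hence $M(\delta M)^{-1/\theta}\le C\eta/h$, that is,
\[
M\ge c\,\delta^{-1/(1-\theta)}(h/\eta)^{\theta/(1-\theta)} .
\]
For $\theta>1/2$ the second term of \eqref{eq:rate} dominates the first, so (ii) is proved in that case.

\step{Step 4: Necessity of the first term.}
Let $\theta<1/2$, so that $p<1$. Suppose that $\Omega$ has the $(\delta,\eta)$-RQIP on $\{e_1,\dots,e_n\}$. With positive probability $|G|\ge9n/10$, so \eqref{eq:vol} gives $M\ge ch$.

Put $\varepsilon=\min\{1,\sqrt{h/(2M)}\}$. For $j\ne k$ define
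\[
L_{jk}=\prod_{i=1}^M\big(1+\varepsilon\sgn(\omega_{ij}\omega_{ik})\big),\qquad d_j=\frac1{n-1}\sum_{k\ne j}L_{jk}.
\]
Given column $j$, the variables $L_{jk}$ are independent, with mean $1$ and second moment $(1+\varepsilon^2)^M\le\sqrt n$. Therefore $\E|d_j-1|\le2n^{-1/4}$.

Under the probability measure $L_{jk}\,d\Prob$, the variables $2^{-\theta}|\omega_{ij}-\omega_{ik}|^p$, $i\le M$, are still independent. Their variance is at most $C$, because $2p<\alpha$. Their mean is $1-\kappa\varepsilon$, where
\[
\kappa=2^{-\theta-1}\,\E\Big[(|\omega_{11}|+|\omega_{12}|)^p-\big||\omega_{11}|-|\omega_{12}|\big|^p\Big]>0 .
\]
Suppose that $\delta\le\kappa\varepsilon/2$. Let $\mathcal A_{jk}$ be the event that \eqref{eq:rqip} holds for $e_j-e_k$. By Chebyshev's inequality,
\[
\E[L_{jk}\mathbf 1_{\mathcal A_{jk}}]\le C/(M\varepsilon^2)\le C/h .
\]
Almost surely $1\le\mathbf 1_{\mathcal A_{jk}}+\mathbf 1_{\{e_j\notin G\}}+\mathbf 1_{\{e_k\notin G\}}$. Multiply by $L_{jk}$, take expectations, and average over ordered pairs:
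\[
1\le\frac Ch+\frac2n\sum_j\E[d_j\mathbf 1_{\{e_j\notin G\}}]\le\frac Ch+2\eta+4n^{-1/4}.
\]
This is false for $n\ge n_0$. Hence $\delta>\kappa\varepsilon/2$. If $\varepsilon<1$, this says $M\ge\kappa^2h/(8\delta^2)$. If $\varepsilon=1$, then $\delta>\kappa/2$, and $M\ge ch$ already gives $M\ge c'h/\delta^2$. Together with Step 3, this proves (ii).
\end{proof}

\begin{remark}[The critical exponent]\label{rem:critical}
The estimate \eqref{eq:dev} and Step 3 also apply when $p=\alpha/2$. In the same range of $n,\delta,\eta$, they show that
\[
C\delta^{-2}\log n\,\big(\eta^{-1}+\log(1/\delta)+(\log\log n)^2\big)
\]
rows suffice and that $c\,\delta^{-2}\eta^{-1}\log n$ rows are necessary.
\end{remark}

For $p<\alpha/2$ and fixed $\delta$, the theorem allows $\eta=(\log n)^{2-\alpha/p}$ with $O(\log n)$ rows. The expected fraction of outliers then tends to zero at no extra cost.

The theorem also applies to sparse signals. There are at most $(eNq/k)^k$ vectors in $\R^N$ that are $k$-sparse and have their nonzero entries in a given set of size $q$. For $p<\alpha/2$ and fixed $\eta$, it follows that $O(\delta^{-2}k\log(eNq/k))$ rows give \eqref{eq:rqip} for all differences within an $\eta$-large set of such signals. This is the usual compressed sensing rate, for a property weaker than the uniform one in \cite{Krishnan}.

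\section{Proof of the Optimality Theorem}

We now allow arbitrary maps, which may depend on the data and on the retained set. Constants in this section may also depend on $D$.

\begin{theorem}[Optimality Among All Maps]\label{thm:opt}
Let $0<p<\alpha\le1$ and $D\ge1$. There are $c,n_0>0$, depending only on $\alpha,p,D$, for which the following holds. Let $n\ge n_0$ and $0<\eta\le1/10$. Suppose that, for every $N$, every $X\subset\R^N$ with $|X|\le n$ has an $\eta$-large subset that almost surely embeds into $\ell_p^M$ with distortion $D$. Then
\[
M\ge c\,(\log n)^{\max\{1,\;p/(\alpha-p)\}} .
\]
If in addition $\alpha<1$ and $\eta\ge n^{-c}$, then $M\ge c\,(\eta^{-1}\log n)^{p/(\alpha-p)}$.
\end{theorem}

\begin{proof}
The bound $M\ge ch$ follows from \eqref{eq:vol}, applied to $X=\{e_1,\dots,e_n\}$. An $\eta$-large set is also $\frac1{10}$-large. It therefore remains to prove the last assertion when $\alpha<1$, and the bound $M\ge ch^{p/(1-p)}$ when $\alpha=1$.

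\step{Step 1: A path with few gaps at some scale, for $\alpha<1$.}
Let $X$ consist of the points $x_a=e_1+\dots+e_a$ for $0\le a<n$, so that $\rho(x_a,x_b)=|a-b|$. Identify $x_a$ with $a$. Fix a realization with $|G|\ge(1-\eta)n$ and an embedding $F$ of it. A \emph{gap} is a pair of consecutive elements of $G$, and its length $g$ is their difference. The gaps with $g\ge2$ have total length at most $2\eta n$.

For dyadic $s$, give a gap the weight
\[
w_s(g)=\begin{cases}(g/s)^{1/\alpha},&g\le s,\\ (g/s)^\theta,&g>s.\end{cases}
\]
Since $\theta<1<1/\alpha$, we have $\sum_ssw_s(g)\le Cg$. Average over the dyadic $s\in[n^{1/4},n^{1/2}]$, treating the gaps of length one separately. For one such $s$,
\[
\frac sn\sum_{\text{gaps}}w_s(g)\le\frac{C\eta}h+n^{-(1/\alpha-1)/4}\le\frac{C_1\eta}{h}=:w,
\]
provided that $\eta\ge n^{-c}$ with $c$ small and that $n$ is large.

\step{Step 2: Crossing a window, for $\alpha<1$.}
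Let $b=\lfloor c_1w^{-1/(1-\theta)}\rfloor$, where $c_1\in(0,1)$ is a small constant, and let $R=bs$. For small $c$ and large $n$ we have $4\le b\le\sqrt n/2$. There are at least $n/(2R)$ disjoint windows of $R$ consecutive points of $X$. At most $2\eta n/R$ of them have fewer than $R/2$ points of $G$, so at least $n/(4R)$ have $R/2$ or more. In one of these, the gaps inside the window have total weight at most $4bw$.

The first and last points of $G$ in this window differ by at least $R/4$. Write the increment of $F$ between them as a sum over gaps. Use the first inequality of \eqref{eq:quasi} for the gaps longer than $s$, and the triangle inequality in $\ell_1$ for the others. This gives
\[
(R/4)^\theta\le D^ps^\theta\cdot4bw+M^{1-p}\big(Ds^{1/\alpha}\cdot4bw\big)^p .
\]
Divide by $s^\theta$, and note that $bw\le c_1^{1-\theta}b^\theta$. For small $c_1$, the first term on the right is at most half of the left side. Thus $b^\theta\le CM^{1-p}b^{\theta p}$, and
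\[
M\ge cb^\theta\ge c'(h/\eta)^{\theta/(1-\theta)} .
\]

\step{Step 3: A random geodesic, for $\alpha=1$.}
We use the diamond configuration, as in \cite{BC,LeeNaor}. Let $k=\lfloor\log_4n\rfloor$, and work in $\{0,1\}^{2^k}$. The only edge of generation $0$ joins the zero vector to the all-ones vector. For an edge $(x,y)$ of generation $r<k$, the vector $y-x$ is the indicator of a block of $2^{k-r}$ coordinates. Its two \emph{midpoints} $a,b$ are obtained by adding to $x$ the indicator of the first or the second half of that block. It produces the edges $(x,a),(a,y),(x,b),(b,y)$ of generation $r+1$. The set $X$ of all vertices has at most $4^k\le n$ points.

Starting from generation $0$, repeatedly replace each current edge by two edges through one of its midpoints, chosen by a fair coin. The coins are independent of each other and of $G$. This produces a path $P(0),\dots,P(2^k)$ with $\norm{P(u)-P(v)}_1=|u-v|$.

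Write $\av$ for the average over the $M$ coordinates. For each possible value of $G$, fix an embedding $F$, scaled so that
\[
\norm{x-y}_1^p\le\av|F(x)-F(y)|^p\le D^p\norm{x-y}_1^p\qquad(x,y\in G).
\]
Define $\Phi:[0,2^k]\to\R^M$ by $\Phi(u)=F(P(u))$ at the integers with $P(u)\in G$. Interpolate linearly between consecutive such integers, and extend by constants at both ends. If there is no such integer, let $\Phi=0$. Almost everywhere $\av|\Phi'|^p\le D^p$, and so $\av|\Phi'|\le DM^{1/p-1}$ by \eqref{eq:quasi}.

\step{Step 4: A convex potential, for $\alpha=1$.}
Let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ and $\psi''(v)=(1+|v|)^{p-2}$. Then $0\le\psi(v)\le|v|/(1-p)$, and
\[
\Gamma(v,w):=\tfrac12\psi(v+w)+\tfrac12\psi(v-w)-\psi(v)\ge\tfrac12w^2(1+|v|+|w|)^{p-2}\ge0 .
\]
Choose $\kappa>0$ with $\kappa^p(1+D^p)=1/4$. If $|w|\ge\kappa(1+|v|)$, the last display gives $\Gamma(v,w)\ge c|w|^p$. Hence, for all $v,w$,
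\begin{equation}\label{eq:gain}
\Gamma(v,w)\ge c\big(|w|^p-\kappa^p(1+|v|^p)\big).
\end{equation}

Divide $[0,2^k]$ into $2^r$ equal intervals $J$, and let $V_J$ be the mean of $\Phi'$ on $J$. Put $E_r=2^{-r}\sum_J\av\psi(V_J)$. By Step 3, $0\le E_r\le CM^{1/p-1}$. The two halves of $J$ have mean slopes $V_J\pm W_J$ for some $W_J$, and
\[
E_{r+1}-E_r=2^{-r}\sum_J\av\Gamma(V_J,W_J).
\]
Let $(x,y)$ be the edge of generation $r$ that corresponds to $J$, and let $a,b$ be its midpoints. With probability at least $3/5$, all four points lie in $G$. In that case $\av|V_J|^p\le D^p$. Moreover, $W_J=(2F(z)-F(x)-F(y))/|J|$, where $z\in\{a,b\}$ is the chosen midpoint.

The two possible values of $W_J$ differ by $2(F(a)-F(b))/|J|$, and $\norm{a-b}_1=|J|$. So at least one of them has $\av|W_J|^p\ge1/2$, and the coin selects such a value with conditional probability at least $1/2$. By \eqref{eq:gain} and $\Gamma\ge0$, we get $\E(E_{r+1}-E_r)\ge c$. Summing over $r<k$ gives $k\le CM^{1/p-1}$, which is the required bound.
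\end{proof}

\section{Proof of the Theorem Without Outliers}\label{sec:all}

\begin{theorem}[Optimal Dimension Without Outliers]\label{thm:all}
Let $0<p<\alpha<1$, $D>1$ and $\beta=p(1-\alpha)/(\alpha(1-p))$. Let $M(n)$ be the least $M$ such that, for every $N$, every $n$-point subset of $(\R^N,\norm{\cdot}_\alpha)$ embeds into $\ell_p^M$ with distortion $D$. There are $c,C>0$, depending only on $\alpha,p,D$, such that
\[
cn^\beta\le M(n)\le Cn^\beta\qquad(n\ge2).
\]
\end{theorem}

For the upper bound we decompose $\Omega x$ into increments between centers at successive scales, and delete the increments that are too large. When the center changes, the coordinates switch to the new center one after another. This is a finite version of the classical fact that the curve $s\mapsto\mathbf 1_{[0,s]}$ has derivative zero in $L_p$ for $p<1$.

\begin{proof}
Note that $p<\theta<1$ and $\beta=(\theta-p)/(1-p)$.

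\step{Step 1: The lower bound.}
Apply an embedding $F$ to the path $x_0,\dots,x_{n-1}$ of the previous section. By \eqref{eq:quasi},
\[
(n-1)^{1/\alpha}\le M^{1/p-1}\sum_{a=1}^{n-1}\norm{F(x_a)-F(x_{a-1})}_1\le M^{1/p-1}D(n-1).
\]
Hence $M\ge cn^\beta$.

\step{Step 2: The embedding.}
Fix $X$ with $|X|=n$, and fix $\varepsilon\in(0,1)$. Put $a=5/(1-\theta)$ and $L=\varepsilon^{-1/(1-\theta)}$. Assume that
\begin{equation}\label{eq:Mlarge}
L^\theta M^{p-1}n^{\theta-p}\le\varepsilon .
\end{equation}
Take the maps of Lemma~\ref{lem:select}, which do not depend on $\Omega$. By parts (a) and (d), there are dyadic $R_0<R_1$ such that $z_{R_0}(x,u)=x$ and $z_{R_1}(x,u)$ does not depend on $x$. Sums over $R$ below run over dyadic $R\in[R_0,R_1)$.

For $u\in I_i=[(i-1)/M,i/M)$ put
\[
g_R(x,u)=\omega_i^T\big(z_R(x,u)-z_{2R}(x,u)\big).
\]
Let $\hat g_R(x,u)=g_R(x,u)$ if $|g_R(x,u)|^\alpha\le Lq_R(x,u)^aR$, and let $\hat g_R(x,u)=0$ otherwise. Let $\tau_R=g_R-\hat g_R$. The embedding is
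\[
F_i(x)=M\int_{I_i}\sum_R\hat g_R(x,u)\,du,\qquad i=1,\dots,M .
\]
Write $\ell=\ell_R(x)$. By Lemma~\ref{lem:select}(a) and \eqref{eq:level}, the two centers in $g_R(x,u)$ are at $\rho$-distance at most $C\ell^2R$. Integrating the tail bound \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:pieces}
|\hat g_R(x,u)|^p\le C(L\ell^aR)^\theta,\qquad
\E|\tau_R(x,u)|^p\le C\ell^2R\,(L\ell^aR)^{\theta-1}=C\varepsilon R^\theta\ell^{-3}.
\end{equation}

Fix distinct $x,y\in X$. Put $d=\rho(x,y)$ and $Q=R/d$, and define
\[
\Delta_{R,i}=M\int_{I_i}\big(\hat g_R(x,u)-\hat g_R(y,u)\big)du,\qquad
T_{R,i}=M\int_{I_i}\big(\tau_R(x,u)-\tau_R(y,u)\big)du .
\]
The sum of the $g_R$ telescopes, so
\begin{equation}\label{eq:tele}
F_i(x)-F_i(y)=\sum_R\Delta_{R,i}=\omega_i^T(x-y)-\sum_RT_{R,i}.
\end{equation}

\step{Step 3: The coordinates affected by a large scale.}
Let $Q\ge1$. Then $\ell/2\le\ell_R(y)\le2\ell$. Both integrands above vanish outside the set $J_R$ of those $u$ at which the triples $(z_R,q_R,z_{2R})$ of $x$ and $y$ differ. Put $\lambda_{R,i}=M|I_i\cap J_R|$.

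An interval $J$ covers at most $M|J|$ of the $I_i$ and meets at most two others. Therefore $\sum_i(M|I_i\cap J|)^p\le M|J|+2(M|J|)^p$. Lemma~\ref{lem:select}(c), at the scales $R$ and $2R$, now gives
\begin{equation}\label{eq:lambda}
\frac1M\sum_i\lambda_{R,i}^p\le C\ell^2\big(Q^{-1}+M^{p-1}Q^{-p}\big).
\end{equation}
By Lemma~\ref{lem:select}(d), $J_R$ is empty unless $Q<50m_{2R}(x)$. By \eqref{eq:level}, $50m_{2R}(x)\le n'e^{-\ell/2}$, where $n'=50en$. So a scale with $Q\ge1$ contributes only if
\begin{equation}\label{eq:active}
Q\le n'\quad\text{and}\quad\ell\le2\log(n'/Q).
\end{equation}

\step{Step 4: The expected effect of the deletions.}
Let $Q\ge1$. By Lemma~\ref{lem:select}(b), $T_{R,i}$ is a linear combination of at most $C\ell$ variables of the form $\tau_R(x,u)$ or $\tau_R(y,u)$. The coefficients are deterministic and at most $\lambda_{R,i}$ in absolute value. Thus \eqref{eq:pieces} gives
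\[
\E|T_{R,i}|^p\le C\varepsilon R^\theta\ell^{-2}\lambda_{R,i}^p .
\]
For $Q<1$, the same argument applied separately to $x$ and $y$ gives $\E|T_{R,i}|^p\le C\varepsilon R^\theta$. Sum the geometric series, using \eqref{eq:lambda}, \eqref{eq:active} and \eqref{eq:Mlarge}:
\begin{equation}\label{eq:error}
\frac1M\sum_i\sum_R\E|T_{R,i}|^p
\le C\varepsilon d^\theta\Big(1+\sum_{1\le Q\le n'}\big(Q^{\theta-1}+M^{p-1}Q^{\theta-p}\big)\Big)\le C\varepsilon d^\theta .
\end{equation}

\step{Step 5: A deterministic bound for the distant scales.}
Let $b=a\theta+2$ and $Q_0=(L^\theta(1+h)^b/\varepsilon)^{1/(1-\theta)}$. By \eqref{eq:pieces}, we have $|\Delta_{R,i}|^p\le C(L\ell^aR)^\theta\lambda_{R,i}^p$ for $Q\ge1$. Insert \eqref{eq:lambda}. Bound $\ell$ by $1+h$ in its first term, and by \eqref{eq:active} in its second. For every $\Omega$,
\begin{equation}\label{eq:far}
\begin{split}
\frac1M\sum_i\sum_{Q>Q_0}|\Delta_{R,i}|^p
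&\le CL^\theta d^\theta\Big((1+h)^bQ_0^{\theta-1}+M^{p-1}\sum_{Q\le n'}Q^{\theta-p}\log^b(n'/Q)\Big)\\
&\le C\varepsilon d^\theta .
\end{split}
\end{equation}
Here the last sum is at most $Cn^{\theta-p}$, because $Q$ runs through a geometric progression and $\theta>p$.

\step{Step 6: Concentration of the remaining scales.}
Let $S_i=\sum_{Q\le Q_0}\Delta_{R,i}$. It depends only on row $i$, so $S_1,\dots,S_M$ are independent. By \eqref{eq:pieces},
\[
|S_i|^p\le Bd^\theta,\qquad B=C\big(L(1+h)^aQ_0\big)^\theta .
\]
Recall that $\E|\omega_i^T(x-y)|^p=d^\theta$ and that $\big||s|^p-|t|^p\big|\le|s-t|^p$. By \eqref{eq:tele}, \eqref{eq:error} and \eqref{eq:far},
\[
\Big|\frac1M\sum_i\E|S_i|^p-d^\theta\Big|\le C\varepsilon d^\theta .
\]
By Hoeffding's inequality, $M^{-1}\sum_i|S_i|^p$ differs from its mean by more than $\varepsilon d^\theta$ with probability at most $2\exp(-2M\varepsilon^2/B^2)$.

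For fixed $\varepsilon$, $B$ is bounded by a constant times a power of $1+h$. We can therefore take $M=\lceil C(\alpha,p,\varepsilon)n^\beta\rceil$ so that \eqref{eq:Mlarge} holds and this probability is at most $n^{-2}$. Take a union bound over pairs, and apply \eqref{eq:far} once more. With positive probability,
\[
\Big|\frac1M\norm{F(x)-F(y)}_p^p-\norm{x-y}_\alpha^p\Big|\le C\varepsilon\norm{x-y}_\alpha^p\qquad\text{for all }x,y\in X .
\]
Choosing $\varepsilon$ small in terms of $\alpha,p,D$ and rescaling $F$ completes the proof.
\end{proof}

For $\alpha<1$ and $p\ne\alpha/2$, the three theorems separate the cost of heavy tails from the cost of the geometry. At fixed distortion and with $n^{-c}\le\eta\le1/10$, the unmodified stable matrix attains the best possible order in both $n$ and $\eta$. If every point must be kept, polynomial dimension is unavoidable for any map. The outliers are also easy to handle in practice. Deleting the endpoints of a maximal matching among the failing pairs leaves a set on which \eqref{eq:rqip} holds, and removes at most $2|X\setminus G|$ points.

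Two questions are left open. At $p=\alpha/2$ and fixed $\delta,\eta$, the bounds of Remark~\ref{rem:critical} differ by a factor $(\log\log n)^2$. For $1<\alpha<2$ and $p>\alpha/2$, our lower bound applies to stable matrices only, and we do not determine the optimal dimension for arbitrary maps with outliers.

\end{document}
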